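# Reproducing Fisher's Exact Test under Differential Privacy When the Treatment Assignment Is Secret

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private versions of Fisher's randomization test perturb the data, so they sometimes reverse the conclusion of the confidential test. In this article, we determine how rare such reversals can be for binary outcomes in a completely randomized experiment with equal arms. We let $n\to\infty$ and $\epsilon\to0$ with $n\epsilon^2/\log n\to\infty$, at a fixed success rate $\theta\in(0,1)$. When the treatment assignment is public, the smallest reversal probability under the sharp null with Bernoulli($\theta$) outcomes is of order $1/(\epsilon\sqrt n)$, and we find its constant. When the assignment is secret, the randomization itself can protect the potential outcomes. We construct an algorithm that is $\epsilon$-differentially private in this sense for all study populations. For $\theta<1/2$, it releases the confidential decision, or the clipped randomized $p$-value, unaltered except with probability $\exp\{-(1+o(1))\,n\epsilon^2\theta(1-2\theta)/4\}$. No algorithm has a better exponent in the worst case over populations with that success rate, and the case $\theta>1/2$ is symmetric. At $\theta=1/2$, secrecy gives no first-order improvement under the same null model. For the decision, this exception disappears when the allocation is bounded away from 1:1.

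## 1 Introduction

The Fisher randomization test (FRT) draws its validity from the random assignment of treatments (Fisher, 1935). When outcomes are sensitive, publishing its result can disclose information about study subjects. Differential privacy (DP) limits such disclosures (Dwork et al., 2006), usually through a second source of randomness, namely added noise. The published conclusion can then differ from the one the confidential data support.

Sun and Reiter (2025) make the recovery of the confidential conclusion an explicit goal. For binary outcomes, they add geometric noise to the success counts, compute a posterior distribution for the confidential $p$-value, and bound the probability that their Bayes decision departs from the FRT. Their privacy guarantee takes the realized assignment to be public. Related methods for comparing two groups also perturb counts or test statistics (e.g., Awan and Vadhan, 2023; Kim and Schrab, 2026; Shoham and Ligett, 2026).

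We ask how far the fidelity of such procedures can be improved. The answer turns on whether the assignment is public. Consider equal arms and a small budget with $n\epsilon^2\gg\log n$. With a public assignment, every private algorithm disagrees with the FRT with probability of order at least $1/(\epsilon\sqrt n)$ under the sharp null with Bernoulli outcomes. Many investigators, however, never disclose who received which treatment. The assignment then counts among the random choices hidden from an adversary. We show that the disagreement probability can then be made exponentially small in $n\epsilon^2$ at every fixed success rate in $(0,1)$ other than one half, and we find the best worst-case exponent. At a success rate of one half, the lower bound for public assignments persists with the same constant.

The idea that existing randomness can replace noise is not new. Noiseless and distributional privacy rely on a probability model for the records (Bhaskar et al., 2011; Bassily et al., 2013), and Liu et al. (2018) apply this approach to voting rules. Our guarantee assumes no such model: the adversary may know both potential outcomes of every other subject. The closest work shows that random sampling, with safeguards for rare values, can make exact counts approximately DP (Chaudhuri and Mishra, 2006; Li et al., 2012; Bharadwaj and Cormode, 2022). Those results rely on unsampled records being discarded. An experiment observes every subject, and under the sharp null the total number of successes is not random at all. The $2\times2$ table is therefore not private, and we must show that a $p$-value computed from it can be. We know of no earlier result of this kind for a randomization test.

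Section 2 sets out the test and the two privacy guarantees. Section 3 gives the algorithm, Section 4 gives the lower bounds, and Section 5 discusses limitations. All proofs are in the supplementary material.

## 2 Background

### 2.1 Fisher Randomization Test for Binary Outcomes

Unit $i=1,\dots,n$ has potential outcomes $(Y_i(1),Y_i(0))\in\{0,1\}^2$, which we call its type. The list $S$ of all types is the Science. The assignment $\mathbf Z$ is uniform over binary vectors with $n_1$ ones, where $0<n_1<n$, and $Y_i^{\rm obs}=Y_i(Z_i)$. Put
$$n_0=n-n_1,\qquad \pi=n_1/n,\qquad r=\min\{\pi,1-\pi\},\qquad m(x)=\min\{x,n-x\}.$$
Let $n_{11}$ and $n_{01}$ be the numbers of successes under treatment and control, and let $K=n_{11}+n_{01}$.

The sharp null states that $Y_i(1)=Y_i(0)$ for all $i$. Under it, $K$ is constant and $n_{11}$ is distributed as $H_K\sim{\rm Hypergeometric}(n,K,n_1)$. We write $h_K$ for the mass function of $H_K$ and $\sigma_K^2=\pi(1-\pi)K(n-K)/(n-1)$ for its variance. For $a\in\mathbb Z$ and $v\in[0,1]$, let
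$$p_v(a,K)=\Pr(H_K>a)+v\,h_K(a).$$
The one-sided FRT $p$-value is $p_{\rm FRT}=p_1(n_{11},K)$, and the confidential decision at level $\alpha$ is $\delta^{\rm conf}=\mathbf 1(p_{\rm FRT}\le\alpha)$. The randomized $p$-value is $p_{\rm R}=p_U(n_{11},K)$, where $U$ is an undisclosed uniform variable on $[0,1]$. It is exactly uniform under the sharp null and yields the test of Tocher (1950).

We assess fidelity at a success rate $\theta\in(0,1)$ in two ways. The first is the worst case over
$$\mathcal S_n(\theta)=\{S:\ |\mathbb E_SK-n\theta|\le1\},$$
which allows arbitrary treatment effects. The second is the average under the *Bernoulli($\theta$) null*, in which $Y_i(1)=Y_i(0)$ are independent Bernoulli($\theta$) variables across units. Neither enters the definition of privacy.

### 2.2 Differential Privacy with Public and Secret Assignments

Let $\mathcal M$ be a randomized algorithm with input $(\mathbf Z,\mathbf Y^{\rm obs})$. Two Sciences are neighbors if they differ in the type of one unit.

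**Definition 2.1.** The algorithm $\mathcal M$ satisfies *secret-assignment $\epsilon$-DP* if, for all neighbors $S,S'$ and all measurable $E$,
$$\Pr\nolimits_S(\mathcal M\in E)\le e^\epsilon\Pr\nolimits_{S'}(\mathcal M\in E),$$
where the probabilities are over $\mathbf Z$ and the coins of $\mathcal M$. It satisfies *public-assignment $\epsilon$-DP* if this inequality holds conditionally on every value of $\mathbf Z$.

The public version is the guarantee of Sun and Reiter (2025), and it implies the secret version. The secret version is ordinary pure DP for the whole process of randomizing, observing and reporting.

## 3 Releasing the Confidential Result under a Secret Assignment

To see where the protection comes from, suppose $n_1=n_0$ and write
$$D=n_{11}-n_{01}=\sum_iZ_i\{Y_i(1)+Y_i(0)\}-\sum_iY_i(0). \tag{1}$$
One unit moves the mean of $D$ by at most one. At a success rate $\theta<1/2$, the integers $Y_i(1)+Y_i(0)$ average $2\theta$, so they cannot all be equal. The variance of $D$ is therefore at least about $n\theta(1-2\theta)/2$, an instance of the sharp variance bounds of Robins (1988) and Aronow et al. (2014). At $\theta=1/2$ the variance can vanish. A variance bound does not establish privacy, however, since the $p$-value also depends on $K$ and on the lattice of possible tables.

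### 3.1 The Algorithm and Its Privacy Guarantee

Fix $u_0\in(0,1/2)$ and $\alpha\in[u_0,1-u_0]$. The analyst selects one confidential output $O$ in advance:
$$O=\delta^{\rm conf}\qquad\text{or}\qquad O=\min\{1-u_0,\max\{u_0,p_{\rm R}\}\}.$$
Let $\Lambda$ be the distribution that $O$ would have if the $p$-value were uniform. The analyst also selects a fallback algorithm with the same range that satisfies public-assignment $(\epsilon-2\epsilon^2)$-DP. For decisions, this can be any of the binary rules of Sun and Reiter (2025). It can also be a draw from $\Lambda$.

Given a function $\psi$ on $[0,n]$, put $\gamma=1/(1+e^{\psi})$. The algorithm DP-FRT-Secret produces $\tilde O$ as follows, without revealing which branch it took.

1. With probability $1-\gamma(K)$, release $O$.
2. Otherwise, release the fallback's output with probability $1-1/n$ and an independent draw from $\Lambda$ with probability $1/n$.

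Checking the data before releasing an exact answer is in the spirit of propose-test-release (Dwork and Lei, 2009), and mixing in a uniform draw is a standard route to pure DP. Theorem 3.1 shows how small $\gamma$ can be. Throughout, $\ell=\log\{(n+1)/(\epsilon u_0)\}$.

**Theorem 3.1.** *For each $\kappa\in(0,1/2]$ there is a constant $C_0$, depending only on $\kappa$, with the following property. Suppose $r\ge\kappa$ and $0<C_0\epsilon\le\eta\le1$, and let*
$$\psi(x)=r^2\epsilon^2\,m(x)\left\{1-\frac{2m(x)}n-\eta\right\}-\frac{C_0\ell}{\eta}. \tag{2}$$
*Then, for either choice of $O$ and any fallback, DP-FRT-Secret satisfies secret-assignment $\epsilon$-DP.*

Since $K$ is constant under the sharp null, the released test has level $\alpha$ whenever the fallback does. If the fallback is a draw from $\Lambda$, the released $p$-value is exactly a clipped uniform variable under the null. No further calibration is needed.

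On every dataset, $\Pr(\tilde O\ne O)$ is at most $\gamma(K)$. It is also at most $1/n$ plus the fallback's probability of disagreement. Corollary 3.2 evaluates the first bound in the regime
$$n\to\infty,\qquad\epsilon\to0,\qquad n\epsilon^2/\log n\to\infty. \tag{3}$$

**Corollary 3.2.** *Fix $\kappa,u_0,\alpha$ and $\theta\in(0,1)\setminus\{1/2\}$, and put $\theta_*=\min\{\theta,1-\theta\}$. Suppose $r\ge\kappa$, and use (2) with $\eta=C_0\epsilon+\{\ell/(n\epsilon^2)\}^{1/2}$. Under (3),*
$$\Pr(\tilde O\ne O)\le\exp\{-(1+o(1))\,r^2n\epsilon^2\theta_*(1-2\theta_*)\},$$
*both uniformly over $\mathcal S_n(\theta)$ and under the Bernoulli($\theta$) null.*

The algorithm does not use the value of $\theta$.

### 3.2 Unequal Allocation

When $K$ is near $n/2$, the choice (2) defers to the fallback. For decisions, unequal arms make this unnecessary.

**Theorem 3.3.** *Fix $\kappa>0$ and $\alpha\in(0,1)$, and put $u_0=\min\{\alpha,1-\alpha\}/2$. There is a constant $C_0$, depending only on $(\kappa,\alpha)$, with the following property. If $r\ge\kappa$, $|1-2\pi|\ge\kappa$ and $0<\epsilon\le C_0^{-2}$, then DP-FRT-Secret with $O=\delta^{\rm conf}$ and*
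$$\psi(x)=\epsilon^2m(x)/C_0-2C_0\ell$$
*satisfies secret-assignment $\epsilon$-DP.*

Thus, in a 2:1 trial under (3), the reversal probability is exponentially small in $n\epsilon^2$ at every table with $K/n$ bounded away from 0 and 1. This includes tables on the edge of the rejection region.

## 4 Limits on the Fidelity of Private Decisions

In this section $n_1=n_0$.

### 4.1 The Optimal Exponent

For either choice of $O$, define
$$R_n(\theta,\epsilon)=\inf_{\mathcal M}\ \max_{S\in\mathcal S_n(\theta)}\Pr\nolimits_S(\mathcal M\ne O).$$
The infimum is over all algorithms satisfying secret-assignment $\epsilon$-DP, with $U$ counted among their coins. Theorem 4.1 shows that the exponent in Corollary 3.2 is optimal.

**Theorem 4.1.** *Let $n_1=n_0$, and fix $u_0,\alpha$ and $\theta\in(0,1)\setminus\{1/2\}$. Under (3),*
$$-\frac{\log R_n(\theta,\epsilon)}{n\epsilon^2}\longrightarrow\frac{\theta_*(1-2\theta_*)}4 .$$

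For $\theta<1/2$, the lower bound comes from populations in which nobody succeeds under both treatments. These minimize the variance of (1).

### 4.2 When Noise Cannot Be Avoided

Let $\phi$ be the standard normal density and $z_\alpha$ its upper $\alpha$-quantile.

**Theorem 4.2.** *Let $n_1=n_0$, fix $\alpha,\theta\in(0,1)$, and let $\epsilon\to0$ with $\epsilon\sqrt n\to\infty$. Take probabilities under the Bernoulli($\theta$) null.*

*(a) Over all algorithms satisfying public-assignment $\epsilon$-DP,*
$$\inf_{\mathcal M}\Pr(\mathcal M\ne\delta^{\rm conf})=(1+o(1))\frac{\phi(z_\alpha)}{\epsilon\sqrt{n\theta(1-\theta)}}. \tag{4}$$

*(b) If $\theta=1/2$, then (4) also holds over all algorithms satisfying secret-assignment $\epsilon$-DP.*

Part (a) is a group privacy calculation of the kind used for binary queries by D'Oliveira et al. (2021). It limits every choice of noise, prior and decision rule with total budget $\epsilon$ in the setting of Sun and Reiter (2025). With Corollary 3.2, it shows that for $\theta\ne1/2$, publishing the assignment raises the reversal probability from exponentially small to polynomially small in $n\epsilon^2$.

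Part (b) arises because only one potential outcome per unit is observed. At $\theta=1/2$, a population in which treatment changes nobody's outcome can generate the same data as one in which it changes everybody's. In the second population, $D$ does not depend on the assignment.

## 5 Discussion

Our results quantify what is gained by keeping the assignment secret. For a sense of scale, the ADAPTABLE data analyzed by Sun and Reiter (2025) have $n=15076$, $K=1159$ and almost equal arms. At $\epsilon=0.2$ and $\alpha=0.05$, the leading term of (4) is about $0.016$, whereas the leading exponent in Corollary 3.2 is about $9.8$. These figures are not finite-sample guarantees. We have not evaluated $C_0$, and the last term of (2) may dominate at this sample size.

The guarantee requires that the assignment remain secret, and it does not cover an adversary who learns the assignments of other subjects. Sequential composition also does not apply automatically to two releases that rely on the same assignment. In particular, Theorem 3.1 covers either choice of $O$, but not both together.

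Natural next steps are to obtain usable constants, to allow partial disclosure of the assignment, and to find the optimal exponent for unequal arms.

---

# Supplementary Material

Section S.1 develops auxiliary results, and Section S.2 proves the statements in the main text. The letter $C$ denotes a constant that may change between occurrences and never depends on $C_0$. In Sections S.1.2–S.2.1 it depends only on $\kappa$. Afterwards it may also depend on the parameters fixed in the statement being proved.

## S.1 Auxiliary Results

### S.1.1 Critical Values

For $u\in[u_0,1-u_0]$ and $v\in[0,1]$, let $c_{u,v}(K)=\min\{a\in\mathbb Z:p_v(a,K)\le u\}$. Then $p_v(a,K)\le u$ exactly when $a\ge c_{u,v}(K)$.

**Lemma S.1.** *Write $c=c_{u,v}$.*

*(i) $c(K+1)-c(K)\in\{0,1\}$.*

*(ii) $|c(K)-\pi K|\le1+\{m(K)\log(1/u_0)\}^{1/2}$.*

*(iii) If $v=0$, then $h_K(c(K))\ge u_0/(n+1)$.*

*(iv) $|c_{\alpha,1}(K)-\pi K-z_\alpha\sigma_K|$ is bounded by a constant depending only on $\alpha$.*

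*Proof.* The coupling $H_K\le H_{K+1}\le H_K+1$ gives $p_v(a,K)\le p_v(a,K+1)\le p_v(a-1,K)$, which implies (i).

By the definition of $c$, both $\Pr(H_K\ge c(K)-1)$ and $\Pr(H_K\le c(K))$ are at least $u_0$. Hoeffding's (1963) inequality for sampling without replacement bounds each tail of $H_K-\pi K$ at distance $t$ by $\exp\{-2t^2/m(K)\}$. This gives (ii).

If $v=0$, we also have $\Pr(H_K\ge c(K))\ge u_0$. By unimodality, $h_K(c(K))$ is the largest term in one of the two tails starting at $c(K)$, which gives (iii).

Finally, $H_K$ is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). By the Berry–Esseen theorem, its standardized distribution function is within $1/\sigma_K$ of the normal one. This gives (iv) for large $\sigma_K$, and Chebyshev's inequality gives it for bounded $\sigma_K$. ∎

### S.1.2 A Reference Population

Fix a unit $i$ and the types of all other units. We must compare the output distributions as the type $y=(y_1,y_0)$ of unit $i$ varies.

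Exchanging the two arms and complementing all outcomes interchanges types 00 and 11 and preserves $p_v$, $m(K)$ and $r$. We may therefore assume that type 00 is at least as frequent as type 11 among the other units.

Let the reference Science give unit $i$ type 00. In it, let $N_t$ be the number of units of type $t$, so that $N_{00}>N_{11}$, and let $A_t$ be the number of these that are treated. Write $a$ and $K$ for its treated and total success counts. Under the same assignment, giving unit $i$ type $y$ produces
$$a^y=a+Z_iy_1,\qquad K^y=K+Z_iy_1+(1-Z_i)y_0.$$
Define
$$x_t=A_t-\pi N_t,\qquad Q=2\sum_{t:N_t>0}\frac{x_t^2}{N_t},\qquad G=N_{10}-N_{01},$$
$$\mu=\mathbb EK=N_{11}+\pi N_{10}+(1-\pi)N_{01},\qquad m=m(\mu).$$
Since $a=A_{11}+A_{10}$ and $K=N_{11}+A_{10}+N_{01}-A_{01}$,
$$K-\mu=x_{10}-x_{01},\qquad a-\pi K=\pi(1-\pi)G+x_{11}+(1-\pi)x_{10}+\pi x_{01}. \tag{S.1}$$
Both $\mu$ and $n-\mu$ are at least $N_{11}+r(N_{10}+N_{01})$. Hence
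$$|x_t|\le C\sqrt{mQ}\qquad(t\ne00). \tag{S.2}$$

The vector $A$ consists of independent Binomial($N_t,\pi$) variables conditioned to sum to $n_1$. That event has probability at least $1/(n+1)$, since $n_1$ is the mode of the sum. By Hoeffding's inequality, the mass function $P$ of $A$ satisfies
$$P(A)\le(n+1)e^{-Q}. \tag{S.3}$$
Let $P_z(A)$ be the joint probability of $A$ and $Z_i=z$.

**Lemma S.2.** *Let $g$ be an integer vector with $\sum_tg_t=0$ and $|g_t|\le J$, such that $N_t>0$ on its support. If $P_z(A)>0$, then*
$$\frac{P_z(A+g)}{P_z(A)}\ge1-\sum_{t:g_t\ne0}\frac{g_tx_t}{\pi(1-\pi)N_t}-C_J\sum_{t:g_t\ne0}\frac{Q+1}{N_t},$$
*where $C_J$ depends only on $J$ and $\kappa$.*

*Proof.* Denote the last sum by $\omega$. The linear term is $O(\sqrt\omega)$. If $\omega$ exceeds a small constant, the right side is therefore negative for large $C_J$.

Otherwise, on the support of $g$, every $N_t$ is large and every $|x_t|/N_t$ is small. We have
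$$P_z(A)\propto\binom{N_{00}-1}{A_{00}-z}\prod_{t\ne00}\binom{N_t}{A_t}.$$
Each unit increase in $A_t$ multiplies its binomial coefficient by $\{N_t-A_t+O(J)\}/\{A_t+O(J)\}$, and each unit decrease divides it by such a factor. The logarithm of this factor is
$$\log\frac{1-\pi}{\pi}-\frac{x_t}{\pi(1-\pi)N_t}+O\left(\frac{x_t^2}{N_t^2}+\frac1{N_t}\right).$$
The first terms cancel because $\sum_tg_t=0$, and the remainders total $O(\omega)$. The claim follows from $e^x\ge1+x$. ∎

### S.1.3 Reduction to One Inequality

Assume that $\epsilon\le1/2$ and that $\psi$ is an $\epsilon^2$-Lipschitz function of $m(x)$. Then $\log\gamma$ and $\log(1-\gamma)$ are also $\epsilon^2$-Lipschitz. These assumptions hold in Theorems 3.1 and 3.3.

The contribution of the first branch of the algorithm to any output has the form
$$f_y=\mathbb E\left[w(K^y)\,\mathbf 1\{a^y-c(K^y)\in I\}\right],$$
with $(c,I,w)$ as follows. For the two atoms of the $p$-value, we condition on $U=v$ and average afterwards.

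| Output | $c$ | $I$ | $w(K)$ |
|---|---|---|---|
| Decision 1 | $c_{\alpha,1}$ | $[0,\infty)$ | $1-\gamma(K)$ |
| Decision 0 | $c_{\alpha,1}$ | $(-\infty,-1]$ | $1-\gamma(K)$ |
| Atom at $u_0$ | $c_{u_0,v}$ | $[0,\infty)$ | $1-\gamma(K)$ |
| Atom at $1-u_0$ | $c_{1-u_0,v}$ | $(-\infty,-1]$ | $1-\gamma(K)$ |
| Density at $u\in(u_0,1-u_0)$ | $c_{u,0}$ | $\{0\}$ | $\{1-\gamma(K)\}/h_K(c(K))$ |

Given a real number $Q_0$, call $A$ *typical* if $P(A)>0$ and $Q\le Q_0$. Put
$$B=\frac{n+1}{u_0}\,\mathbb E[1-\gamma(K);\,Q>Q_0].$$
By Lemma S.1(iii), $\mathbb E[w(K);Q>Q_0]\le B$, and the atypical part of $f_y$ is at most $e^{\epsilon^2}B\le2B$.

**Lemma S.3.** *There is a constant $C_1=C_1(\kappa)$ with the following property. Suppose that*
$$Q_0\le\epsilon^2m,\qquad Q_0-\psi(\mu)\ge C_1(\epsilon^3m+\ell), \tag{S.4}$$
*and that, for all types $y,y'$ and every $(c,I,w)$ belonging to the chosen output,*
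$$f_y\le e^\epsilon f_{y'}+20B. \tag{S.5}$$
*Then the output distributions under any two types of unit $i$ satisfy the inequality in Definition 2.1.*

*Proof.* Let $\Gamma=\mathbb E\gamma(K)$. By (S.1) and (S.2),
$$|\psi(K)-\psi(\mu)|\le C\epsilon^2\sqrt{mQ}\le\epsilon Q+C\epsilon^3m.$$
There are at most $(n+1)^3$ values of $A$, and $1-\gamma(\mu)=\gamma(\mu)e^{\psi(\mu)}$. Thus (S.3) gives
$$\mathbb E[1-\gamma(K);Q>Q_0]\le(n+1)^4\gamma(\mu)\exp\{\psi(\mu)-(1-\epsilon)Q_0+C\epsilon^3m\}.$$
The most likely $A$ has probability at least $(n+1)^{-3}$, so it has $Q\le4\ell$ by (S.3). Therefore
$$\Gamma\ge(n+1)^{-3}\gamma(\mu)\exp\{-2\ell-C\epsilon^3m\}.$$
For large $C_1$, these bounds and (S.4) yield $\mathbb E[1-\gamma(K);Q>Q_0]\le e^{-4\ell}\Gamma$. Hence
$$B\le\epsilon^2u_0\Gamma/(40n). \tag{S.6}$$

For a set $E$ of outputs, let $f_y(E)$ and $\nu_y(E)$ be the probabilities of reaching $E$ through the first and second branches. Each atom of $\Lambda$ has mass at least $u_0$, and its continuous part has density one. So (S.5) gives
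$$f_y(E)\le e^\epsilon f_{y'}(E)+20B\Lambda(E)/u_0.$$
Conditioning on $\mathbf Z$ and using $|K^y-K^{y'}|\le1$ and the privacy of the fallback, we get $\nu_y(E)\le e^{\epsilon-\epsilon^2}\nu_{y'}(E)$. Consequently,
$$e^\epsilon\nu_{y'}(E)-\nu_y(E)\ge\epsilon^2\nu_y(E)\ge\epsilon^2\Gamma\Lambda(E)/(2n).$$
By (S.6), this is at least $20B\Lambda(E)/u_0$. Adding the two branches finishes the proof. ∎

Write $X=a-c(K)$ and $X^y=a^y-c(K^y)$. Since $K\le n-1$, Lemma S.1(i) gives
$$X^y=\begin{cases}X+Z_iy_1,&c(K+1)=c(K),\\ X-(1-Z_i)y_0,&c(K+1)=c(K)+1.\end{cases} \tag{S.7}$$
Thus, at each value of $K$, the type of unit $i$ matters in only one arm. The next lemma disposes of populations with a large average effect.

**Lemma S.4.** *Suppose $0\le Q_0\le\epsilon^2m$, $\ell\le\epsilon^2m$, and $\epsilon$ is below a constant depending on $\kappa$. Put $\tau=\epsilon^2+\sqrt{\ell/m}$. Then every typical $A$ satisfies*
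$$m(K)\ge m/2,\qquad|\log w(K^y)-\log w(K)|\le C\tau. \tag{S.8}$$
*Moreover, either $|G|\le C\epsilon m$, or $f_y\le e^{C\tau}f_{y'}+2B$ for all $y,y'$.*

*Proof.* For typical $A$, (S.1) and (S.2) give $|K-\mu|\le C\epsilon m$, so $m/2\le m(K)\le2m$. Lemma S.1(ii) then gives $|c(K)-\pi K|\le C\sqrt{m\ell}\le C\epsilon m$. At $j=c(K)$, both
$$\frac{h_{K+1}(j+1)}{h_K(j)}=\frac{(n_1-j)(K+1)}{(j+1)(n-K)}\quad\text{and}\quad\frac{h_{K+1}(j)}{h_K(j)}=\frac{(n_0-K+j)(K+1)}{(K-j+1)(n-K)}$$
therefore equal $1+O(\sqrt{\ell/m})$. This proves (S.8).

If some typical $A$ has $|X|\le1$, then $|a-\pi K|\le C\epsilon m$ there, and (S.1) and (S.2) give $|G|\le C\epsilon m$. If none does, then by (S.7) the indicator $\mathbf 1(X^y\in I)$ does not depend on $y$ for typical $A$. In that case (S.8) gives the second alternative. ∎

## S.2 Proofs of Results in the Main Text

### S.2.1 Proof of Theorem 3.1

The argument has three parts. We choose the typical set, show that the distribution of $a$ changes slowly at fixed $K$, and then compare the types of unit $i$. We take $C_0$ sufficiently large throughout.

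*Step 1: the typical set.* Put $d=1-2m/n$ and
$$Q_0=r^2\epsilon^2m(d-\eta/2)-\frac{C_0\ell}{2\eta}.$$
Then $Q_0-\psi(\mu)=r^2\epsilon^2m\eta/2+C_0\ell/(2\eta)$. Since $C_0\epsilon\le\eta\le1$, condition (S.4) holds, and it remains to prove (S.5).

If $Q_0<0$, nothing is typical and $f_y\le2B$. Otherwise,
$$d>\eta/2,\qquad1\le\ell\le\epsilon^2md/C_0,\qquad\tau\le2\epsilon/\sqrt{C_0}. \tag{S.9}$$
Lemma S.4 applies, and its second alternative implies (S.5). We may thus assume $|G|\le C\epsilon m$.

*Step 2: shifts that preserve $K$.* With $e_t$ denoting unit vectors, let
$$g^1=e_{11}-e_{00},\qquad g^2=e_{10}+e_{01}-2e_{00}.$$
Adding either vector to $A$ increases $a$ by one and leaves $K$ unchanged. To obtain the sharp constant, we average the two shifts. Set $N_*=\min\{N_{10},N_{01}\}$ and
$$\bar y=\frac{N_{11}+N_*}{N_{11}+2N_*+N_{00}}<\frac12,$$
$$W_1=N_{11}(1-\bar y),\qquad W_2=N_*(\tfrac12-\bar y),\qquad W=W_1+W_2.$$
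The formula for $\mu$ gives $N_{11}+N_*\ge m-|G|$. Also $n-2\mu=N_{00}-N_{11}+(1-2\pi)G$, so $N_{00}-N_{11}\ge nd-|G|$. Hence
$$W\ge\frac{(N_{11}+N_*)(N_{00}-N_{11})}{2n}\ge\frac{m(d-C\epsilon)}2\ge\frac{m(d-\eta/4)}2\ge\frac{md}4. \tag{S.10}$$
By (S.9), it follows that $(Q_0+1)/W\le8\epsilon^2$.

Direct calculation gives $W_1+2W_2=\bar yN_{00}$. Thus $W\le N_{00}$, and $W_j\le N_t$ for every $t$ in the support of $g^j$. The average shift $\bar g=(W_1g^1+W_2g^2)/W$ satisfies
$$\sum_{t:N_t>0}\frac{\bar g_t^2}{N_t}\le\frac{N_{11}(1-\bar y)^2+2N_*(\frac12-\bar y)^2+N_{00}\bar y^2}{W^2}=\frac1W.$$
By the Cauchy–Schwarz inequality, $|\sum_t\bar g_tx_t/N_t|\le\sqrt{Q/(2W)}$. Average Lemma S.2 over the shifts with $W_j>0$. For typical $A$, either value of $z$ and either sign, we obtain
$$\sum_{j=1}^2\frac{W_j}WP_z(A\pm g^j)\ge(1-\lambda)P_z(A),\qquad\lambda=\frac{\sqrt{Q_0/(2W)}}{r(1-r)}+C\epsilon^2. \tag{S.11}$$
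In particular, $\lambda\le C\epsilon$. More precisely, (S.10), $d\le1$ and $r\le1/2$ give
$$\begin{aligned}(1-r)\lambda&\le\epsilon\left\{1-\frac\eta4-\frac{2C_0\ell}{\eta\epsilon^2m}\right\}^{1/2}+C\epsilon^2\\&\le\epsilon-\frac{\epsilon\eta}{16}-\left(\frac{\epsilon\eta}{16}+\frac{C_0\ell}{\eta\epsilon m}\right)+C\epsilon^2\\&\le\epsilon-\frac{\sqrt{C_0}}2\,\tau+C\epsilon^2.\end{aligned} \tag{S.12}$$
The last line uses $\eta\ge C_0\epsilon$, $C_0\ge64$ and the arithmetic-geometric mean inequality.

*Step 3: comparing types.* Fix $k\le n-1$. Set $(z,\iota)=(1,1)$ if $c(k+1)=c(k)$, and $(z,\iota)=(0,-1)$ otherwise. Let $\mathcal T_k=\{K=k,Q\le Q_0\}$ and $b_k=\Pr(K=k,Q>Q_0)$. By (S.7), for every $y$ the probability $\Pr(\mathcal T_k,X^y\in I)$ equals one of
$$F=\Pr(\mathcal T_k,\ X\in I),\qquad F'=\Pr(\mathcal T_k,\ X+\iota\mathbf 1(Z_i=z)\in I).$$
We have $F'-F=T'-T$, where
$$T=\Pr(\mathcal T_k,\ Z_i=z,\ X\in I),\qquad T'=\Pr(\mathcal T_k,\ Z_i=z,\ X+\iota\in I).$$
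Each shift in (S.11) is injective, preserves $K$, and changes $X$ by $\pm1$. Summing (S.11) over the vectors counted by $T$, and then over those counted by $T'$, gives
$$T'+b_k\ge(1-\lambda)T,\qquad T+b_k\ge(1-\lambda)T'.$$
Hence $|T'-T|\le(\lambda T+b_k)/(1-\lambda)$.

Next, $\Pr(Z_i=1\mid A)=\pi+x_{00}/N_{00}$. For typical $A$, we have $|x_{00}|/N_{00}\le\sqrt{Q_0/W}\le C\epsilon$. Therefore $T\le(1-r+C\epsilon)F$, and
$$|F'-F|\le\{(1-r)\lambda+C\epsilon^2\}F+2b_k.$$
It follows that each of $F,F'$ is at most $\exp\{(1-r)\lambda+C\epsilon^2\}$ times the other, plus $4b_k$.

Multiply by $w(k)$ and sum over $k$, recalling that $\sum_kw(k)b_k\le B$. Use (S.8) to pass between $w(K)$ and $w(K^y)$, and add the atypical part of $f_y$. This yields
$$f_y\le\exp\{(1-r)\lambda+C\tau\}f_{y'}+(4e^{C\tau}+2)B.$$
By (S.9) and (S.12), this implies (S.5) for large $C_0$. Lemma S.3 completes the proof. ∎

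### S.2.2 Proof of Corollary 3.2

For a fixed Science, $K$ is a constant plus a sum of $n_1$ draws without replacement from numbers in $[-1,1]$. Under the Bernoulli null, $K$ is binomial. In both cases, Hoeffding (1963) gives $\mathbb Ee^{t(K-\mathbb EK)}\le e^{nt^2/2}$ for all real $t$. Since $\gamma\le e^{-\psi}$ and $\psi$ is $\epsilon^2$-Lipschitz,
$$\Pr(\tilde O\ne O)\le\mathbb E\gamma(K)\le2\exp\{-\psi(\mathbb EK)+n\epsilon^4/2\}.$$
Under (3), we have $\ell=O(\log n)$, $\eta\to0$ and $\ell/\eta=o(n\epsilon^2)$. Hence $\psi(\mathbb EK)=(1+o(1))r^2n\epsilon^2\theta_*(1-2\theta_*)$. ∎

### S.2.3 Proof of Theorem 3.3

Take $Q_0=2\epsilon^2m/C_0-C_0\ell$. Since $\epsilon\le C_0^{-2}$, we have $Q_0-\psi(\mu)\ge C_0(\epsilon^3m+\ell)$, so (S.4) holds for large $C_0$.

As before, we may assume $Q_0\ge0$, which gives $1\le\ell\le2\epsilon^2m/C_0^2$. By Lemma S.4, we may also assume $|G|\le C\epsilon m$. Then $N_{11}+N_*\ge m/2$.

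We construct a shift $g$ such that, for typical $A$, adding $g$ raises $X$ by at least one and subtracting $g$ lowers it by at least one. If $N_{11}\ge m/4$, take $g=e_{11}-e_{00}$. Otherwise $N_*\ge m/4$, and we take
$$g=J\,{\rm sign}(1-2\pi)\,(e_{10}-e_{01}).$$
This shift raises $a-\pi K$ by $J|1-2\pi|\ge J\kappa$ and moves $K$ by $2J$. Since $m(K)\ge m/2$, it moves $\sigma_K$ by at most $CJ/\sqrt m$. By Lemma S.1(iv), the required property holds if we first choose a large integer $J=J(\kappa,\alpha)$ and then take $C_0$, and hence $m$, large.

In both cases $N_t\ge m/4$ on the support of $g$. For typical $A$, Lemma S.2 gives $P(A\pm g)\ge(1-\lambda)P(A)$ with
$$\lambda=C\left\{\sqrt{Q_0/m}+(Q_0+1)/m\right\}\le C\epsilon/\sqrt{C_0}.$$

Consider $I=[0,\infty)$, and let $T_j=\mathbb E[w(K);X\ge j,Q\le Q_0]$. Here $\log w$ is $\epsilon^2$-Lipschitz, so shifting by $g$ gives
$$(1-\lambda)T_j\le e^{2J\epsilon^2}(T_{j+1}+B).$$
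By (S.7), $f_y\le e^{\epsilon^2}T_{-1}+2B$ and $f_{y'}\ge e^{-\epsilon^2}T_1$. Applying the last display at $j=-1$ and $j=0$ yields
$$f_y\le\exp(C\epsilon/\sqrt{C_0})f_{y'}+20B.$$
This implies (S.5) for large $C_0$. The other half-line is treated in the same way with $-g$, and Lemma S.3 completes the proof. ∎

### S.2.4 Proof of Theorem 4.1

Corollary 3.2 with $r=1/2$ gives the upper bound on $R_n$. For the lower bound, the symmetry of Section S.1.2 lets us assume $\theta<1/2$. First take $O=\delta^{\rm conf}$.

Let $k=\lfloor n\theta\rfloor$. For $0\le j\le k$, let $S_j$ have
$$(N_{11},N_{10},N_{01},N_{00})=(0,\ k-j,\ k+j,\ n-2k),$$
arranged so that consecutive Sciences are neighbors. Each has $\mathbb EK=k$, and so lies in $\mathcal S_n(\theta)$. By (1), under $S_j$ the difference $D$ is distributed as $H_{2k}-k-j$. Its variance is $s^2=\sigma_{2k}^2\sim n\theta(1-2\theta)/2$.

The test rejects when $D\ge2c_{\alpha,1}(K)-K$. By Lemma S.1(ii), this threshold lies in $[-C\sqrt n,C\sqrt n]$. Thus $\beta_j=\Pr_{S_j}(\delta^{\rm conf}=1)$ lies between the two probabilities $\Pr(H_{2k}-k\ge j\pm C\sqrt n)$.

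For $0\le x=o(n)$, Stirling's formula and unimodality give
$$\log\Pr(H_{2k}-k\ge x)=-(1+o(1))\frac{x^2}{2s^2}+O(\log n).$$
Fix $\xi>0$, and put $j_1=\lfloor\epsilon s^2\rfloor$ and $j_2=\lfloor(1+\xi)\epsilon s^2\rfloor$. Under (3),
$$\log\beta_{j_1}=-\left\{\tfrac12+o(1)\right\}\epsilon^2s^2,\qquad\log\beta_{j_2}=-\left\{\tfrac12+\xi+\tfrac{\xi^2}2+o(1)\right\}\epsilon^2s^2.$$
Suppose a private algorithm has disagreement probability at most $R$ on $\mathcal S_n(\theta)$. Group privacy gives $\beta_{j_2}+R\ge e^{-\epsilon(j_2-j_1)}(\beta_{j_1}-R)$. Therefore
$$2R\ge e^{-\epsilon(j_2-j_1)}\beta_{j_1}-\beta_{j_2}=\exp\left[-\left\{\tfrac12+\xi+o(1)\right\}\epsilon^2s^2\right].$$
Letting $\xi\downarrow0$ proves the claim for the decision.

If $O$ is the clipped $p$-value, threshold both $O$ and the released value at $1/2$. This cannot increase the disagreement probability. The confidential test now has critical value $c_{1/2,U}(K)$. Lemma S.1(ii) holds uniformly in $v$, so the same argument applies. ∎

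### S.2.5 Proof of Theorem 4.2

We replace the critical value by a constant, construct an algorithm attaining (4), and then prove both lower bounds.

*Step 1: a constant threshold.* The counts $n_{11}$ and $n_{01}$ are independent Binomial($n/2,\theta$) variables, with common mass function $\rho$. Put
$$t_0=\left\lfloor z_\alpha\sqrt{n\theta(1-\theta)}\right\rfloor,\qquad q_n=\frac{\phi(z_\alpha)}{\sqrt{n\theta(1-\theta)}}.$$
By the local limit theorem, all point probabilities of $n_{11}$ and $D$ are $O(q_n)$. For fixed $J$, the same theorem gives, uniformly over $|j|\le J/\epsilon=o(\sqrt n)$,
$$\Pr(D=t_0+j)\sim q_n,\qquad\sup_x|\rho(x+j)-\rho(x)|=o(q_n). \tag{S.13}$$

By Lemma S.1(iv), the threshold $2c_{\alpha,1}(K)-K$ is within $C(1+|K-n\theta|/\sqrt n)$ of $t_0$. If $\delta^{\rm conf}\ne\mathbf 1(D\ge t_0)$, then $D$ lies between these two thresholds, and in particular $|D|\le C\sqrt n$. Since $K=2n_{01}+D$, this forces
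$$|D-t_0|\le C(1+|2n_{01}-n\theta|/\sqrt n).$$
Conditioning on $n_{01}$ shows that this event has probability $O(q_n)=o(q_n/\epsilon)$. We may therefore replace $\delta^{\rm conf}$ by $\mathbf 1(D\ge t_0)$.

*Step 2: attainability.* Let $\zeta$ have mass proportional to $e^{-\epsilon|j|}$ on $\mathbb Z$. The rule $\mathbf 1(D+\zeta\ge t_0)$ satisfies public-assignment $\epsilon$-DP. Given $\zeta$, it differs from $\mathbf 1(D\ge t_0)$ at exactly $|\zeta|$ integers, all within $|\zeta|$ of $t_0$.

We have $\epsilon\,\mathbb E|\zeta|\to1$, and $\epsilon|\zeta|$ is uniformly integrable. By (S.13), the disagreement probability is $(1+o(1))q_n/\epsilon$. This gives the upper bound in both parts.

*Step 3: the lower bounds.* We may assume that $\mathcal M$ has binary output. For $b\in\{0,1\}$, let $F_b(j)=\Pr(\mathcal M=b,D=t_0+j)$. We claim that, uniformly over private algorithms and $|j|\le J/\epsilon$,
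$$F_b(j)\ge e^{-\epsilon|j|}F_b(0)-o(q_n). \tag{S.14}$$

In (a), consider two feasible tables with the same $n_{01}$ whose values of $n_{11}$ differ by $j$. The conditional distributions of the data can be coupled to share $\mathbf Z$ and differ in $|j|$ outcomes. The conditional probabilities of $\mathcal M=b$ are thus within a factor $e^{\epsilon|j|}$. Summing over $n_{01}$ and using the second part of (S.13) gives (S.14).

In (b), generate the Science differently. Let the $Y_i(1)$ be independent fair bits, and set $Y_i(0)=1-Y_i(1)$. The observed outcomes are again independent fair bits, independent of $\mathbf Z$, so the joint distribution of $(D,\mathcal M)$ is unchanged.

By (1), however, $D=\sum_iY_i(1)-n/2$ is now a function of the Science alone, and conditioning on it leaves $\mathbf Z$ uniform and independent of the Science. The conditional distributions of the Science given $D=t_0$ and given $D=t_0+j$ can be coupled to differ in $|j|$ units. Secret-assignment DP therefore gives
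$$\Pr(\mathcal M=b\mid D=t_0+j)\ge e^{-\epsilon|j|}\Pr(\mathcal M=b\mid D=t_0),$$
and the first part of (S.13) gives (S.14).

In both cases $F_0(0)+F_1(0)\sim q_n$, so
$$\Pr\{\mathcal M\ne\mathbf 1(D\ge t_0)\}\ge\sum_{j=1}^{\lfloor J/\epsilon\rfloor}\{F_1(-j)+F_0(j)\}\ge\{1-e^{-J}-o(1)\}\frac{q_n}\epsilon.$$
Letting $J\to\infty$ completes the proof. ∎
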